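# Optimal Leaf Relabeling for All Discrimination Bounds in Time $|D|^{5/4+\eta}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kamiran, Calders and Pechenizkiy introduced the following problem: given a decision tree, a dataset $D$ with one Boolean sensitive attribute, and a bound $\epsilon$, relabel leaves so that the discrimination on $D$ is at most $\epsilon$ and as little accuracy as possible is lost. They proved it equivalent to KNAPSACK and solved it exactly, for one value of $\epsilon$, in time $O(|D|^3n)$, where $n$ is the number of leaves. We show that, given the leaf counts, the problem can be solved exactly for all $\epsilon$ at once in deterministic time $O(|D|^{5/4+\eta})$, for every fixed $\eta>0$. More generally, 0-1 KNAPSACK with total weight $S$ and polynomially bounded integer profits can be solved for all capacities in time $O(S^{5/4+\eta})$. The best published bound in terms of $S$ alone that we know of is $O(S^{3/2})$. The result is asymptotic, and the hidden constant depends on $\eta$.

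## 1 Introduction

We consider a decision tree that was learned from biased data and is repaired afterwards by changing the labels of some leaves. This repair was proposed by Kamiran, Calders and Pechenizkiy [13]. Their Theorem 2 identifies the best repair with a KNAPSACK solution, and their Corollary 1 derives exact and approximate algorithms from it.

The following situation illustrates our question.

*A lender finds that its decision tree accepts men more often than women. Before agreeing on a permitted gap, its auditor asks for the exact number of additional errors that each possible gap would cause on the historical data.*

**Problem statement.** A tree with majority labels is given, together with the class and group counts of its leaves. For every bound on the discrimination we want a most accurate relabeling. Both quantities are measured on the given dataset.

**Proposed solution.** A dynamic program pays for every pair of an item and a table entry. We arrange that many items meet only short tables, and that long tables meet only a few distinct weights. Two techniques are used:

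- **Deciding and parking.** Items are given coordinates in a space of constant dimension. Items that are far from indifferent are *decided* on a short table. Items in sparsely populated parts of the space are *parked* and added to a long table at the very end. The other items are treated recursively.
- **Exchanges at both ends.** The recursion branches, so the tables of different branches must not overlap much. When two branches meet, we exchange parts of their solutions. Exchanging initial parts bounds the short tables, and exchanging final parts bounds the long ones.

**List of Contributions:**

1. A deterministic algorithm for all capacities of 0-1 KNAPSACK with running time $O(S^{5/4}N^\eta)$, where $N$ bounds $S$ and the integer profits (Theorem 1).
2. The complete exact accuracy-discrimination trade-off of a given tree in time $O(|D|^{5/4+\eta})$ (Corollary 1).

**Outline.** Section 2 motivates the problem and Section 3 discusses related work. Section 4 contains the definitions. The algorithm and its analysis are in Section 5, and Section 6 concludes.

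## 2 Motivation

The greedy algorithm of [13] relabels leaves in a fixed order, so its solutions for different bounds are nested. Optimal solutions need not be.

**Example 1** *A tree has discrimination 20%. Relabeling $l_1$ costs one error and removes 6 percentage points. Each of $l_2,l_3$ costs two errors and removes 8 points. No other leaf helps.*

| Bound | Optimal set | Optimal loss | Greedy loss |
|---|---|---|---|
| 14% | $l_1$ | 1 | 1 |
| 12% | $l_2$ | 2 | 3 |
| 6% | $l_1,l_2$ | 3 | 3 |
| 4% | $l_2,l_3$ | 4 | 5 |

The trade-off curve has at most $|D|+1$ points, so $|D|$ is a natural measure for the cost of computing it. It is also natural for a single bound: trees often have a few very large leaves, and running times stated in terms of the largest item are then weak.

## 3 Related Work

Later work on fair decision trees optimizes the tree itself, for example by mixed-integer programming [1]. We keep the tree fixed, as in [13].

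For $n$ items of total weight $S$, Bellman's dynamic program handles all capacities in time $O(nS)$; a slowly growing factor is saved in [18]. Items of equal weight can be added to a table together [14, 4]. As there are at most $\sqrt{2S}$ distinct weights, this gives $O(S^{3/2})$.

For a single capacity there are bounds in terms of the largest weight $w_{\max}$. These include $\tilde O(n^{3/2}w_{\max})$ [11], $\tilde O(n+w_{\max}^2)$ [5, 12], and, for polynomially bounded inputs, $\tilde O(n+w_{\max}^{1.834+\eta})$ [8, 20]. They can be better than ours for one capacity and items of similar size. They return a single point of the curve, however, and $w_{\max}$ can be of order $S$.

Closest in technique are the single-target algorithms of Chen, Mao and Zhang [6, 7, 8] and Zhou [20]. They already lift items to a higher dimension, round with a small reserve of items, and move expensive items into tables shared by groups of targets. Macbeath regions [15] and packings of them are used in [6], and our cost perturbation is the one in [20]. We prove the versions of these ideas that we need. Exchanging parts of two crossing paths is the shortening argument of Monge and Mather in optimal transport [19, Chapter 8]. Our contribution is to combine parking with two such exchanges, which treats all targets together and removes the dependence on $w_{\max}$.

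## 4 Problem Statement

Let $D_0,D_1$ be the two nonempty groups of $D$ defined by the sensitive attribute. The discrimination of a tree is its rate of positive predictions on $D_0$ minus that on $D_1$. Relabeling leaf $l$ changes the accuracy by $\Delta acc_l\le0$ and the discrimination by $\Delta disc_l$. These effects add up over leaves [13].

**Problem 1 (RELAB)** *Given $\epsilon$, find a set of leaves whose relabeling gives discrimination at most $\epsilon$ with the least loss of accuracy.*

For numbers or vectors $w_i$ attached to items we write $w(x)=\sum_ix_iw_i$. We identify sets of items with 0-1 vectors, and write $x|V$ for the part of $x$ in $V$.

**Problem 2 (ALL-KNAPSACK)** *Given $n$ items with positive integer weights $w_i$ of sum $S$ and integer costs $c_i$ of any sign, compute*
$$f(t)=\min\{c(x): x\in\{0,1\}^n,\ w(x)=t\},\qquad t=0,\dots,S.$$

Here $\min\emptyset=\infty$. Negating profits and taking prefix minima of $f$ solves KNAPSACK for every capacity.

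## 5 Solution

**Theorem 1** *Fix $\eta>0$ and let $N=\max(S,|c_1|,\dots,|c_n|)$. ALL-KNAPSACK can be solved deterministically in time $O(S^{5/4}N^\eta)$. Afterwards an optimal set for any attainable $t$ can be reported in time $n\,\mathrm{polylog}\,N$.*

The proof occupies Sections 5.1 to 5.6.

### 5.1 Parameters and Tools

Put $X=\lceil S^{1/4}\rceil$. There are at most $2X^2$ distinct weights. Fix a small $\theta>0$. We prove the bound $X^5N^{O(\theta)}$ with an absolute constant in the exponent. We may assume that $N$ exceeds any constant depending on $\theta$. The notation $\tilde O$ hides powers of $\log N$.

A *relation* is an integer vector $z$ on the items with $w(z)=0$. Its *length* is $\|z\|_1$. Let $\rho_*=\lceil N^\theta\rceil$. By the pigeonhole principle there is a constant $k_0$ such that any $k_0$ items have a nonzero relation of length at most $\rho_*$.

Put $\Xi=4N^{k_0}$ and replace $c_i$ by $c_i\Xi^{k_0}+\sum_{l<k_0}i^l\Xi^l$. The added terms total less than $\Xi^{k_0}$, so sets that are optimal afterwards were optimal before. Let $z\ne0$ have length at most $\rho_*$ and at most $k_0$ nonzero entries. The numbers $\sum_iz_ii^l$, $0\le l<k_0$, are at most $\Xi/4$ in absolute value, and by Vandermonde's determinant they are not all zero. Hence
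$$\text{any $k_0$ items have a relation $z$ of length at most $\rho_*$ with $c(z)\ne0$.}\tag{1}$$

Let $K=\lceil N^{\theta/k_0}\rceil$. The costs are still polynomial in $N$. So there is a constant $L$ such that
$$\text{any $L$ items have a relation $z\neq0$ of length at most $\sqrt K$ with $c(z)=0$.}\tag{2}$$
Finally let $\gamma=\lceil N^\zeta\rceil$, where $\zeta>0$ is so small that $\gamma^{100k_0^2L}\le N^\theta$. Put
$$\rho_r=\rho_*\gamma^{5(L-r)},\qquad\lambda=\rho_0\gamma^{30},\qquad R=\lambda K,\qquad q=\frac1{4X},\qquad m=16RX.$$

The letter $C$ denotes constants that depend only on $k_0$. Constants in $O(\cdot)$ may also depend on $\theta,L,\zeta$. All numbers below have $\mathrm{polylog}\,N$ bits.

We use three published results.

- **(T1)** [10, Chapter 6] Consider rational polytopes in fixed dimension with vertices of polylogarithmic bit length. Linear optimization and separation reduce to each other with $\tilde O(1)$ oracle calls and work. Hence intersections and Minkowski sums of boundedly many such polytopes have oracles too. At the same cost one can optimize over the integer points, or write a point as a convex combination of affinely independent answers of the optimization oracle.
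- **(T2)** [17] For every fixed $\xi>0$, a nonzero vector within a factor $(1+\xi)^j$ of the shortest can be found in polynomial time in a lattice of rank $j$.
- **(T3)** [2] The row minima of a Monge matrix can be found by inspecting a number of entries linear in its number of rows and columns.

We also use the usual construction of a barycentric spanner [3]. Start with a simplex in a polytope. Add a vertex while this raises the dimension, and exchange a vertex while this more than doubles the volume. After $\tilde O(1)$ steps every point has affine coefficients of absolute value at most 2. The linear version approximates a symmetric polytope by a parallelepiped within a factor $C$.

A *table* on $\Omega\subset\mathbb Z$ stores, for some $a\in\Omega$, the cost of an actual set of weight $a$, with pointers for recovering the set.

**Lemma 1** *Let a table on $\Omega$ be given. Let $V$ be a set of further items with $b$ distinct weights, and let $\hat x\subseteq V$. Given the sorted cost prefix sums and the count of $\hat x$ in each weight class, one can compute in time $\tilde O(b|\Omega|)$ a table on $\Omega+w(\hat x)$ with the following property. It is at least as good as the entry at $a$ extended by $x\subseteq V$ whenever $a+w((x-\hat x)|V')\in\Omega$ for all $V'\subseteq V$.*

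*Proof.* As in [14, 4], process one weight $w$ at a time, measuring positions relative to $\hat x$. The cost of the $j$ cheapest items is convex in $j$. Extend it to impossible $j$ with prohibitively steep slopes. On each residue class of $\Omega$ modulo $w$ the transition matrix is then Monge, so (T3) applies. Discard impossible transitions. □

### 5.2 Lifting the Items

**Lemma 2** *Given a set $U$ of items and $\rho_*\le\rho\le\rho_0$, one can compute in time $|U|N^{O(\theta)}$ sets $U^\circ\subseteq U^+\subseteq U$ with $|U\setminus U^\circ|\le XN^{O(\theta)}$, and vectors $v_i\in\mathbb Z^{k-1}$ for $i\in U^+$, where $k\le k_0$. Write $E_i=(v_i,c_i)$ and $Q=\operatorname{conv}\{\pm E_i:i\in U^+\}$. If $U^\circ\ne\emptyset$, the following hold.*

1. *The $v_i$ generate $\mathbb Z^{k-1}$ and depend only on $w_i$. The weight $w_i$ is a linear function of $v_i$.*
2. *Every relation $z$ on $U^+$ of length at most $\rho$ has $v(z)=0$. The kernel of $v$ is spanned by relations of length at most $\rho\gamma^5$.*
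3. *$U^\circ$ is partitioned into groups of at least $m$ items, with $E_i-E_j\in Q/K$ inside each group.*
4. *There exist $A\subseteq U^\circ$ with $|A|\le\rho\gamma^{29}$ and $x^A\subseteq A$ with this property. For every real $y$ with $\|y\|_1\le k$ and $v(y)$ integral, some $x\subseteq A$ has $v(x)=v(x^A)+v(y)$.*

*Proof.* Call a set *dissociated* if its subset weights are distinct. Such a set has at most $\nu=O(\log N)$ items.

*Short relations.* For at most $\nu+1$ items and a bound $b$, we find a primitive sublattice of relations that contains all those of length at most $b$ and has a basis of vectors of length at most $b\gamma$. Project the relation lattice orthogonally to the vectors chosen so far, and apply (T2) with approximation factor $\sqrt\gamma$. Stop if the projection is zero or the answer has Euclidean norm above $b\sqrt\gamma$. Then every relation of length at most $b$ projects to zero. Otherwise make the answer primitive, lift it, size-reduce it and add it to the basis. Its length is at most $(\nu+1)b\sqrt\gamma\le b\gamma$.

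*A test.* To test item $i$ against a dissociated set $B$ with bound $b$, apply this to $B$ together with $i$. Accept if the $i$-coordinates of the basis have gcd 1. The test accepts whenever $w_i$ is an integer combination of $B$ of length less than $b$. If it accepts, Bézout coefficients give a combination of length at most $(b\gamma)^3$.

*Spanning sets.* Scan a set $V$, and add an item to $B$ if the test with $b=\nu+2$ rejects it. The set $B$ stays dissociated. Every $i\in V$ gets a representation $z_i\in\mathbb Z^B$ of length at most $\gamma^4$. We use the same representation for equal weights, and unit vectors for $B$. We call $B$ a *spanning set* of $V$.

*Lifts.* Compute the sublattice $\Lambda$ for $B$ with $b=\rho\gamma^4$, and let $v_i$ be the class of $z_i$ in $\mathbb Z^B/\Lambda\cong\mathbb Z^{k-1}$. This gives 1 and 2 for $V$; the kernel is spanned by a basis of $\Lambda$ and the relations that express each $i$ by $z_i$. Any $k_0$ of the $v_i$ are dependent, so $k\le k_0$.

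*Rounds.* Put $g=\rho\gamma^{28}$ and $V_0=U$. In round $j$, lift $V_j$. Cut a parallelepiped approximating its hull $Q$ into $(CK)^k$ cells whose differences lie in $Q/K$. Let $V_j^\circ$ consist of the items in cells with at least $m$ items. Remove from $V_j^\circ$ successively $2g\nu^2+1$ spanning sets, each of what is then left, and call the rest $V_{j+1}$. Test all items of $V_j$ against a spanning set of $V_{j+1}$ with $b=\gamma^5$. If all are accepted, stop with $U^+=V_j$ and $U^\circ=V_j^\circ$.

Suppose that $\nu+1$ rounds fail, and pick a rejected item in each. These items are distinct and not dissociated. So one of them, from round $j$, is a $\pm1$ combination of later ones, which lie in $V_{j+1}$. It then has a representation of length at most $\nu\gamma^4<\gamma^5$ and would have been accepted. Hence there are at most $\nu+1$ rounds. This gives the time bound, the bound on $|U\setminus U^\circ|$, and 3.

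*The reserve.* Let $A$ be the union of the spanning sets removed in the last round. Every item of $U^+$ has a representation of length at most $\gamma^{22}$ over each of them. For the analysis only, remove from $A$ successively $2g\nu$ maximal dissociated subsets. One of the spanning sets, $B^*$, is untouched. By maximality, each $i\in B^*$ satisfies $w_i=w(x')-w(x'')$ for two subsets $x',x''$ of each removed set. All these relations have length at most $\rho$, so they hold for $v$ too.

Assign $2g$ removed sets to each $i\in B^*$. Let $x^A$ take $x'$ in $g$ of them and $x''$ in the other $g$. By switching, we can add to $v(x^A)$ any integer combination of $B^*$ with coefficients in $[-g,g]$.

Now let $v(y)$ be integral. Then $\sum y_iz_i$ lies in $\mathbb Z^B+\operatorname{span}\Lambda$. Reducing modulo the basis of $\Lambda$ writes $v(y)$ as an integer combination of $B$ of length at most $k\gamma^4+\nu\rho\gamma^5\le\rho\gamma^6$. Over $B^*$ its length is at most $g$. This proves 4. □

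We call $U^\circ$ the *core*, and assume until the end of Section 5.3 that it is nonempty. Weight and cost are linear functions on $\mathbb R^k$. By (1), $Q$ contains a point with $v=0$ and positive cost. So the $E_i$ span $\mathbb R^k$, and every point is within $kQ$ of an integer point. Define
$$Z=\sum_{i\in U^\circ}[0,1]E_i,\qquad Z_1=Z+\lambda Q,\qquad Z_0=qZ+\tfrac\lambda4Q.$$
We sort each weight class by cost and store prefix sums. Linear optimization over these polytopes then takes time $\tilde O(X^2)$.

**Lemma 3** *If $p\in\mathbb Z^k$ and $p+\lambda Q\subseteq Z$, then some $x\subseteq U^\circ$ has $w(x)=w(p)$ and $c(x)<c(p)$.*

*Proof.* Let $b=|A|+k$, and let $y^*$ have the largest cost in $bQ\cap\{v=0\}$. Then $c(y^*)>0$. Let $Z'$ be the zonotope of $U^\circ\setminus A$. We have
$$p-2y^*+|A|Q\subseteq Z\subseteq Z'+E(x^A)+|A|Q.$$
Comparing support functions cancels $|A|Q$. Hence $p-2y^*=E(z)$ for some $z\in[0,1]^{U^\circ}$ that equals $x^A$ on $A$. A basic solution $z$ has at most $k$ fractional entries. Round them down and restore $v(z)$ by Lemma 2(4). The result $x$ has $E(x)-E(z)\in bQ\cap\{v=0\}$. So $w(x)=w(p)$ and $c(x)\le c(p)-c(y^*)$. □

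### 5.3 Depth

For a point $p$ of a full-dimensional polytope $P\subset\mathbb R^k$, define its *depth* and its *Macbeath region* by
$$d_p(u)=\max_{z\in P}u\cdot(z-p),\qquad M(p)=\{y:p\pm y\in P\}=\{y:|u\cdot y|\le d_p(u)\ \forall u\}.$$
Depth is affine in $p$, and it is nonnegative exactly for $p\in P$. Inequalities between depths are meant for all $u$. Two points are *$\kappa$-close* if each depth is at most $\kappa$ times the other.

**Lemma 4** *Let $\kappa,\mu\ge1$. In 2 and 3 the points are interior to $P$.*

1. *If $d_{p'}\le\kappa d_p$, then $M(p')\subseteq\kappa M(p)$ and $p'-p\in\kappa M(p)$. Conversely, $p'-p\in\kappa M(p)$ implies $d_{p'}\le(1+\kappa)d_p$.*
2. *If $d_{p'}\le\kappa d_p$ and $\operatorname{vol}M(p)\le\mu\operatorname{vol}M(p')$, then $d_p\le C\kappa^k\mu\,d_{p'}$.*
3. *Among points no two of which are 2-close, at most $(2\kappa^2+1)^k$ are $\kappa$-close to a given point $p$.*
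4. *For a polytope $P'\subseteq P$, one can compute with $\tilde O(1)$ oracle calls a list of $\tilde O(1)$ integer points of $P'$ with this property. Every integer $p\in P'$ has a listed $\hat p$ with $c(\hat p)\le c(p)$ and $d_p\le Cd_{\hat p}$.*

*Proof.* Part 1 follows from $u\cdot(p'-p)=d_p(u)-d_{p'}(u)$.

For 2, let $M'\subseteq M$ be symmetric convex bodies with volume ratio at most $b$. Then $M\subseteq CbM'$, since otherwise replacing one vector of a spanner of $M'$ by a point of $M$ gives a cross-polytope in $M$ of too large a volume. Apply this to $M(p')/\kappa\subseteq M(p)$. We get $p-p'\in\kappa M(p)\subseteq C\kappa^k\mu M(p')$, and 1 applies.

For 3, the points lie in $p+\kappa M(p)$. Two of them that differ by a vector of $M(p)/\kappa$ would be 2-close. Compare volumes.

For 4, treat each residue class of $\mathbb Z^k$ modulo $k+1$ separately. Run the simplex construction on its points in $P'$, always choosing the cheapest point that raises the dimension or more than doubles the volume. This takes boundedly many integer programs per step. After each step, repeat vertices to obtain $k+1$ points and list their average, which is integral.

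Given $p$ in the class, stop the construction just before it first chooses a point costlier than $p$, or at its end. All current vertices cost at most $c(p)$, and $p$ has affine coefficients of absolute value at most 2. Their listed average $\hat p$ therefore has $c(\hat p)\le c(p)$ and $d_p\le2(k+1)d_{\hat p}$. □

From now on $d_p$ and $M(p)$ refer to $Z_1$, and $e_\pi$ denotes the depth of $\pi$ in $Z_0$. Put $\|u\|=\max_{i\in U^+}|u\cdot E_i|$. For $x\subseteq U^\circ$ we abbreviate $d_{E(x)}$ to $d_x$. Then
$$d_x(u)=\varphi_x(u)+\lambda\|u\|,\qquad\varphi_x(u)=\sum_{i\in U^\circ}\big((1-2x_i)\,u\cdot E_i\big)^+.$$
We have $\sum_{x_i\ne x'_i}|u\cdot E_i|\le\varphi_x(u)+\varphi_{x'}(u)$. Therefore
$$d_x,d_{x'}\le\kappa d_p\ \Longrightarrow\ E((x-x')|V)\in2\kappa M(p)\quad\text{for all }V\subseteq U^\circ.\tag{3}$$

Suppose that $d_p\ge(\lambda/\kappa)\|\cdot\|$, where $\kappa\ge1$. Write $p=z+\lambda b$ with $z\in Z$, $b\in Q$, and decompose $z$ by (T1). An oracle answer with coefficient at least $1/(k+1)$ gives a *reference set* $\hat x(p)$ with
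$$d_{\hat x(p)}\le C\kappa\,d_p.\tag{4}$$
It is described by one cost threshold in each weight class.

The next lemma finds a most central piece of $p$ in the small body $Z_0$.

**Lemma 5** *Let $d_p\ge(\lambda/\mu)\|\cdot\|$, where $\mu\ge1$. With $\tilde O(1)$ oracle calls one can compute $\pi(p)\in Z_0$ whose depth $s_p=e_{\pi(p)}$ satisfies:*

1. *If $\pi\in Z_0$, $\kappa\ge1$ and $e_\pi\le\kappa d_p$, then $e_\pi\le C\kappa s_p$.*
2. *$\lambda\|\cdot\|/(C\mu)\le s_p\le d_p$.*

*Proof.* The set $P'=\{\pi:0\le e_\pi\le d_p\}$ equals $Z_0\cap(p-(1-q)Z-\frac{3\lambda}4Q)$. Let $\pi(p)$ be the barycenter of a simplex given by the spanner construction in $P'$. Then $s_p\le d_p$, and $e_\pi\le Cs_p$ on $P'$.

Write $p=z+\lambda b$ as above. The point $\pi_0=qz+\lambda b/4$ has $0\le e_{\pi_0}\le d_p/4$. For $\pi$ as in 1, the point $(\pi+(2\kappa-1)\pi_0)/(2\kappa)$ lies in $P'$ and has depth at least $e_\pi/(2\kappa)$. This proves 1.

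The point $qz+(1-1/\mu)\lambda b/4$ has depth between $\lambda\|\cdot\|/(4\mu)$ and $d_p/2$. This proves 2. □

Let $Y(p)$ be the Macbeath region of $\pi(p)$ in $Z_0$. Lemma 5 gives
$$d_{p'}\le\kappa d_p\ \Longrightarrow\ s_{p'}\le C\kappa s_p\ \text{ and }\ Y(p')\subseteq C\kappa Y(p).\tag{5}$$

Call $x$ *$\kappa$-tame for $p$* if every $\pi\in Z_0$ with $e_\pi\le d_x$ has $e_\pi\le\kappa s_p$. By Lemma 5, $d_x\le\kappa d_p$ implies that $x$ is $C\kappa$-tame. The next lemma is the reason for keeping only large groups in the core. It strengthens (3) from $M(p)$ to the smaller body $Y(p)$.

**Lemma 6** *Let $x,x'$ be $\kappa$-tame for $p$. Let $V$ be a set of core items with $E_i\notin(C'\kappa/R)Y(p)$, where $C'$ is a sufficiently large constant depending only on $k_0$. Then $E((x-x')|V)\in C\kappa Y(p)$.*

*Proof.* Fix a majority value of $x$ in each group. Let $\sigma_i=1$ if this value is 0 in the group of $i$, and $\sigma_i=-1$ otherwise. At least $m/2$ items of the group each contribute at least $\sigma_iu\cdot E_i-\|u\|/K$ to $\varphi_x(u)$. Since $qm/2=2R$,
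$$R\,\sigma_iu\cdot E_i\le\tfrac q2\varphi_x(u)+\lambda\|u\|.\tag{6}$$
The right side is at most $4e_{qE(x)}(u)$, which by tameness is at most $4\kappa s_p(u)$. If $x$ and $x'$ have opposite majorities in the group of $i$, it follows that $RE_i\in4\kappa Y(p)$. So their majorities agree at every item of $V$.

Let $I$ be a set of at most $R$ items at which $x$ differs from its majority. Put $\pi=qE(x)+\frac18\sum_{i\in I}\sigma_iE_i$. Then
$$e_\pi(u)=q\varphi_x(u)+\tfrac\lambda4\|u\|-\tfrac18\sum_{i\in I}\sigma_iu\cdot E_i.$$
On $I$ we have $-\sigma_i=1-2x_i$, so $e_\pi\le d_x$. Using $-b=|b|-2b^+$ and (6), we also get $e_\pi(u)\ge\frac18\sum_{i\in I}|u\cdot E_i|$.

By tameness, all signed sums of the $E_i$, $i\in I$, lie in $8\kappa Y(p)$. Choose the signs to match each coordinate of an approximating parallelepiped in turn. This gives $\sum_{i\in I}\|E_i\|_{Y(p)}\le C\kappa$, where $\|\cdot\|_{Y(p)}$ is the norm with unit ball $Y(p)$.

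For large $C'$, the set $V$ thus contains fewer than $R$ minority items of $x$, and their norms sum to at most $C\kappa$. The same holds for $x'$. Every item of $V$ at which $x$ and $x'$ differ is a minority item of one of them. □

For a symmetric convex body $Y$, write $\langle Y\rangle=w(\mathbb Z^k\cap Y)$.

**Lemma 7** *For $\kappa\ge1$, the set $\langle\kappa Y\rangle$ is covered by $(2\kappa+1)^k$ translates of $\langle Y\rangle$. Given an approximating parallelepiped of $Y$ and a finite $\Omega\subset\mathbb Z$, a set between $\Omega+\langle Y\rangle$ and $\Omega+\langle CY\rangle$ can be computed in time near-linear in its size.*

*Proof.* Take a maximal set of integer points of $\kappa Y$ with no nonzero difference in $Y$. Comparing volumes bounds its size and gives the first claim.

For the second, take an LLL-reduced basis [16] of $\mathbb Z^k$ for a Euclidean norm within a factor $C$ of $\|\cdot\|_Y$. The coefficient of a basis vector $b$ in a point of $Y$ is at most $C/\|b\|_Y$ in absolute value. All integer combinations obeying these bounds lie in $CY$. Their weights can be added to $\Omega$ by $\tilde O(1)$ shift-and-union steps, using repeated doubling. □

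We denote the computed set by $[\Omega+\langle Y\rangle]$. All *tests* below use such sets or stored parallelepipeds, together with Lemma 4(1). A test for a factor $\kappa$ accepts if the condition holds with $\kappa$, and rejects unless it holds with $C\kappa$.

### 5.4 The Recursion

**Nodes.** A node of generation $r$ divides the items into *decided* items, *parked* items and a core. The core is obtained from a list $U$ by Lemma 2 with $\rho=\rho_r$. The node parks $U\setminus U^\circ$, in addition to the items parked by its ancestors. If $U^\circ$ has fewer than $X$ distinct weights, the node parks it too and is *terminal*. Thus each node newly parks $XN^{O(\theta)}$ distinct weights.

A node also has the following data:

- a table $G$ for the decided items, on a finite set $T$;
- a symmetric body $Y^\circ$;
- a family of *windows* $(\Theta,M^\circ,p^\circ)$, each consisting of a finite set of target weights, a symmetric body and an integer point.

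It returns a table for the decided items together with the core. A terminal node returns $G$.

The bodies $Y^\circ,M^\circ$ lie in the space of the parent. Since $\rho_r\gamma^5=\rho_{r-1}$, Lemma 2(1,2) gives an integer linear map $\psi$ that sends the node's vectors $E_i$ to those of the parent. It preserves weight. We say that a vector lies in $Y^\circ$ or $M^\circ$ if its image does. The two *sizes* of a node, computed in the parent's space, are
$$\Phi_0=|T+\langle Y^\circ\rangle|,\qquad\Phi_1=\sum_{\text{windows}}|\Theta+\langle M^\circ\rangle|.$$

Let $J=\lceil 10k_0/\zeta\rceil$. Let $C_1$ be sufficiently large compared with the constants $C$, none of which depends on it. Put $\kappa_0=C_1^{J+2}$ and $\beta=\kappa_0^2$. Nonterminal nodes satisfy two invariants.

- **(I1)** $\lambda Q\subseteq Y^\circ\subseteq M^\circ$ for every window.
- **(I2)** There is a point $\pi^\circ$ such that the following holds for every window, every $\kappa\ge1$ and every $p\in Z_1\cap(p^\circ+\kappa M^\circ)$. We have $M(p)\subseteq\beta^2\kappa M^\circ$, and every $\pi\in Z_0$ with $e_\pi\le3d_p$ lies in $\pi^\circ+\beta^2\kappa Y^\circ$.

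**The root.** First park all items of weight at most $X$ or more than $X^3$. These have at most $2X$ distinct weights. The other items, at most $X^3$ in number, form the list of the root. Its parent space is $\mathbb R$, with $\psi=w$. Put $T=\{0\}$, $G(0)=0$ and $Y^\circ=[-2\lambda X^3,2\lambda X^3]$. There is one window, with $\Theta=\{0,\dots,S\}$, $M^\circ=XY^\circ$ and $p^\circ=0$. The invariants hold with $\pi^\circ=0$, and
$$\Phi_0=O(\lambda X^3),\qquad\Phi_1=O(\lambda X^4).\tag{7}$$
At the very end, the items parked at the root are added to its returned table by Lemma 1, with $\Omega=\{0,\dots,S\}$ and $\hat x=\emptyset$.

A nonterminal node performs five steps.

**Step 1: Nets.** Fix $X$ core items of distinct weights, and let $W$ be the set of these weights. Differences $E_i-E_j$ of these items are called *shifts*; they lie in $2Q$. A *net* of $\Omega\subset\mathbb Z$ is a maximal subset whose translates of $W$ are disjoint. It has at most $|\Omega+W|/X$ elements. In time $\tilde O(X|\Omega|)$ we compute it and write each element of $\Omega$ as a net element plus the weight of a shift.

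Compute nets $T_0$ of $T$ and $\Theta_0$ of each $\Theta$. For $a_0\in T_0$, let $\hat G(a_0)$ be the minimum of $G(a)-c(y)$ over the entries written as $a=a_0+w(y)$. Drop $a_0$ if there is no such entry.

**Step 2: Lists of points.** For a window put
$$P(\kappa)=\{p\in p^\circ+\kappa M^\circ:\ d_p\ge(\lambda/\kappa)\|\cdot\|\}.$$
Compute a net of $[\{w(p^\circ)\}+\langle\kappa_0M^\circ\rangle]$. For each net element and each *level* $j=1,\dots,J+1$, apply Lemma 4(4) to the points of that weight in a polytope between $P(2C_1^j)$ and $P(CC_1^j)$. Such a polytope, with an oracle, is obtained by replacing $M^\circ$ and $Q$ by approximating parallelepipeds. Lists for the other weights are obtained by adding the corresponding shifts.

A shift changes a depth by at most $2\|\cdot\|$, and $\lambda$ exceeds every constant. So the listed points of level $j$ lie in $P(CC_1^j)\subseteq P(\kappa_0)$. Moreover:

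$(*)$ *Every integer $p\in P(C_1^j)$ has a listed point $\hat p$ of level $j$ with $w(\hat p)=w(p)$, $c(\hat p)\le c(p)$ and $d_p\le Cd_{\hat p}$.*

For each unshifted point compute $\pi(p)$, and parallelepipeds for $M(p)$ and $Y(p)$. A shifted point is 2-close to its original and inherits these data, including $s_p$. Lemma 5 and (5) remain valid, with $s_p\le2d_p$.

The *rank* of a listed point is
$$1+\Big\lfloor\log_\gamma\frac{\operatorname{vol}M(p)\operatorname{vol}Y(p)}{(\operatorname{vol}Q)^2}\Big\rfloor,$$
evaluated with the parallelepipeds. Both bodies contain $(\lambda/(C\kappa_0))Q$ and lie in $(n+\lambda)Q$, so the rank lies in $\{1,\dots,J\}$.

Declare a point *deep* if its parallelepiped certifies $d_p\ge3\lambda\|\cdot\|$. Any other point has a functional $u$ with $d_p(u)<C\lambda\|u\|$.

**Step 3: Candidates.** A *triple* of a window is $(a,t,p)$ with $a\in T_0$, $t\in\Theta_0$, $p\in\mathbb Z^k$ and $a+w(p)=t$. Its *value* is $\hat G(a)+c(p)$. It is a *candidate* if $p$ is listed. Enumerate all candidates.

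Let $\tau(t)$ be the least value of a deep candidate of the window with target $t$, or $\infty$ if there is none. A triple is *alive* if its value is less than $\tau(t)$. A candidate is *eligible* if it is alive and its level is at most its rank. An alive candidate is never deep.

**Step 4: Grouping.** For $j=J,\dots,1$, call the unmarked eligible candidates of rank $j$ the *founders* of round $j$.

Choose representatives greedily among them, testing whether the points $\pi(p)$ are 2-close. No two representatives are 2-close, and each founder is assigned to a $C$-close one. Each representative $p_0$ starts a *child*. Let $\mathcal A$ be the set of first entries $a$ of its founders.

Within each window, choose representatives $p_1$ in the same way for the points $p$ themselves. Each pair $(p_0,p_1)$ that occurs for a founder starts a *window of the child $p_0$*. Let $\mathcal B$ be the set of targets $t$ of its founders. By (5), $\pi(p_0)$ and $\pi(p_1)$ are $C$-close.

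This child window *$\kappa$-covers* a triple $(a,t,p)$ of the window it came from if
$$a\in\mathcal A+\langle\kappa Y(p_0)\rangle,\qquad t\in\mathcal B+\langle\kappa M(p_1)\rangle,\qquad d_p\le\kappa d_{p_1}.$$
Mark each candidate of rank $j'<j$ that passes the test for being $C_1^{j-j'+1}$-covered by a child window of this round. At the end we have:

$(**)$ *Every eligible candidate of rank $j'$ is $CC_1^{j-j'+1}$-covered by a child window of some round $j\ge j'$. In particular, it is $\kappa_0$-covered.*

**Step 5: Children.** Consider a child $p_0$, and put $Y=Y(p_0)$. Its list $U'$ consists of the core items that pass the test for $E_i\in(\beta/R)Y$. The other core items, forming a set $V$, become decided. The child's table is obtained from $G$ by Lemma 1, with $\Omega=[\mathcal A+\langle\beta Y\rangle]$ and reference set $\hat x(p_0)|V$. Its body $Y^\circ$ is $\beta Y$.

Let $V'$ be the items newly parked by the child. For its window $p_1$, put $\Omega'=[\mathcal B+\langle\beta M(p_1)\rangle]$, and set
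$$\Theta=\Omega'-w(\hat x(p_1)|V'),\qquad M^\circ=\beta^2M(p_1).$$
Let $p^\circ$ be the point of $\hat x(p_1)$ restricted to the child's core.

Solve the child recursively. For each of its windows, add $V'$ to the returned table by Lemma 1, on the set $\Theta$ with reference set $\hat x(p_1)|V'$. Return the pointwise minimum of all resulting tables.

### 5.5 Correctness

**Lemma 8** *Nonterminal children satisfy (I1) and (I2). There is no node of generation $L$.*

*Proof.* We use primes for the objects of the child. Invariant (I1) follows from $\psi Q'\subseteq Q$ and
$$\lambda\|\cdot\|/(C\kappa_0)\le s_{p_0}\le Cs_{p_1}\le Cd_{p_1}.$$

For (I2), let $p\in Z'_1\cap(p^\circ+\kappa M^\circ)$. Let $u$ be a functional of the parent and $u'=u\circ\psi$. By (4),
$$d'_p(u')\le d_{\hat x(p_1)}(u)+\kappa\beta^2d_{p_1}(u)\le2\kappa\beta^2d_{p_1}(u).$$
Hence $M'(p)\subseteq2\kappa M^\circ$.

Now let $\pi\in Z'_0$ have $e'_\pi\le3d'_p$. Let $z$ be the part of $\hat x(p_1)$ outside the child's core. The point $\psi\pi+qE(z)$ lies in $Z_0$. Its depth at $u$ exceeds $e'_\pi(u')$ by a nonnegative amount that is at most $d_{\hat x(p_1)}(u)$. So this depth is at most $7\kappa\beta^2d_{p_1}(u)$, and Lemma 5 gives
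$$0\le e'_\pi(u')\le C\kappa\beta^2s_{p_0}(u).$$
This bound does not involve the window. It holds with $\kappa=1$ for $\pi^\circ=qp^\circ$, taken from any one window. Thus $\pi-\pi^\circ\in C\kappa\beta^2Y\subseteq\beta^2\kappa Y^\circ$.

Since $p_0$ is not deep, some $u$ has $s_{p_0}(u)<C\lambda\|u\|$. Every $i\in U'$ therefore satisfies
$$|u\cdot E_i|\le C\beta\lambda\|u\|/R\le\|u\|/\sqrt K.$$
Suppose that a node has $L$ ancestors. For ancestor $r$, take this functional $u_r$ and an item $i_r\in U^+$ attaining $\|u_r\|>0$. These items are distinct. Take a relation $z$ among them as in (2), and let $r$ be the first index in its support. By Lemma 2(2), $E(z)=0$ in ancestor $r$. But
$$|u_r\cdot E(z)|\ge\|u_r\|-(\sqrt K-1)\|u_r\|/\sqrt K>0,$$
a contradiction. □

Fix a set $x$ of least cost for its weight. At a node, let $a$ be the weight of its decided part, and let $x^\circ$ be its part in the core. The node *carries* $x$ if $G(a)$ is at most the cost of the decided part, and some window has $t=a+w(x^\circ)\in\Theta$ and $E(x^\circ)\in p^\circ+M^\circ$. The root carries $x$.

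**Lemma 9** *If a node carries $x$, its returned entry at $t$ is at most the cost of $x$ on the decided items and the core.*

*Proof.* This is clear for a terminal node. Otherwise write $a=a_0+w(y)$ and $t=t_0+w(y')$ as in Step 1, and put $p=E(x^\circ)+y-y'$. Then $p\in P(C_1)$. The triple $(a_0,t_0,p)$ has value at most $G(a)+c(x^\circ)-c(y')$.

Suppose that it is not alive. Then a deep candidate $(a_1,t_0,h)$ has no larger value. Let $\hat G(a_1)$ be attained by the entry at $a_1+w(y_1)$. The integer point $h-y_1+y'$ has depth at least $2\lambda\|\cdot\|$, so Lemma 3 applies to it. The resulting set, together with that entry, has weight $t$ and cost less than $G(a)+c(x^\circ)$. Adding the parked part of $x$ contradicts the optimality of $x$.

So the triple is alive. By $(*)$ there is an alive candidate $(a_0,t_0,\hat p)$ of level 1 with $d_{x^\circ}\le Cd_{\hat p}$. It is eligible, so by $(**)$ some child window $(p_0,p_1)$ $\kappa_0$-covers it. Shifts lie in $Y(p_0)$ and in $M(p_1)$. Hence
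$$a\in\mathcal A+\langle2\kappa_0Y(p_0)\rangle,\qquad t\in\mathcal B+\langle2\kappa_0M(p_1)\rangle,\qquad d_{x^\circ}\le C\kappa_0d_{p_1}.$$

Both $x^\circ$ and $\hat x(p_0)$ are $C\kappa_0$-tame for $p_0$. Apply Lemma 6 to all subsets of $V$. It shows that the condition of Lemma 1 holds for $a$ and $x|V$, so the child's table has the required entry.

By (3) and (4), all partial sums of $E(x^\circ-\hat x(p_1))$ lie in $C\kappa_0M(p_1)$. This gives the two conditions on the window, so the child carries $x$. It also gives the condition of Lemma 1 for adding $x|V'$ afterwards. The claim follows by induction from the terminal nodes. □

All table entries come from actual sets. The final table therefore equals $f$.

### 5.6 Running Time

It remains to show that the children overlap little. Put $\alpha=1/(6\beta^2)$. For a founder $(a,t,p)$, define its *initial box* and its *final box* as
$$\{a+w(y):y\in\mathbb Z^k\cap\alpha(\pi(p)+\tfrac12Y(p))\},\qquad\{t-w(y):y\in\mathbb Z^k\cap\tfrac\alpha4(p+\tfrac12M(p))\}.$$
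The *type* of a founder is its rank together with $\lfloor\log_\gamma(\operatorname{vol}Y(p)/\operatorname{vol}Q)\rfloor$. There are $O(1)$ types.

**Lemma 10** *Let $(a,t,p)$ and $(a',t',p')$ be founders of the same node and type.*

1. *If their initial boxes meet, then $\pi(p)$ and $\pi(p')$ are $O(\gamma^{k+2})$-close.*
2. *If they belong to the same window and their final boxes meet, then $p$ and $p'$ are $O(\gamma^{k+2})$-close.*

*Proof.* Let $j$ be the common rank, and let $y=\alpha\pi$ and $y'=\alpha\pi'$ give the common element. Let $\delta,\delta'$ be the depths of $\pi,\pi'$, taken in $Z_0$ in case 1 and in $Z_1/4$ in case 2. Then $\delta$ lies between $1/2$ and $3/2$ times $s_p$ in case 1, and between $1/2$ and $3/2$ times $d_p/4$ in case 2. In both cases $\delta\le3d_p$. The same holds for $\delta'$ and $p'$.

Exchange the two pieces:
$$h=p-y+y',\qquad h'=p'-y'+y.$$
In case 1, $(a',t,h)$ and $(a,t',h')$ are triples of the windows of $t$ and $t'$. In case 2, $(a,t',h)$ and $(a',t,h')$ are triples. In both cases the sum of the values and the pair of targets are unchanged. So at least one new triple is alive. By symmetry assume that it is the one containing $h$. We have
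$$d_h=d_p-\alpha\delta+\alpha\delta'\ge\tfrac12d_p+\alpha\delta'.\tag{8}$$

Both founders have level at most $j$, so their points lie in the sets $P(CC_1^j)$ of their windows. By (I1), (I2) and the choice of $\alpha$, we have $y'-y\in CC_1^jM^\circ$. In case 1 this uses that $\pi^\circ$ and $Y^\circ$ are common to all windows. In case 2 it uses that the window is the same. Together with (8), it gives $h\in P(C_1^{j+1})$.

By $(*)$ we may replace $h$ by a listed point $\hat h$ of level $j+1$, obtaining an alive candidate. By (8),
$$d_p\le Cd_{\hat h},\qquad\alpha\delta'\le Cd_{\hat h}.\tag{9}$$
Note that $u\cdot(y-y')=\alpha(\delta'(u)-\delta(u))$. In case 2 this gives $y-y'\in CM(\hat h)$. In case 1, Lemma 5(1) gives $\delta\le Cs_{\hat h}$ and $\alpha\delta'\le Cs_{\hat h}$, so $y-y'\in CY(\hat h)$. These constants do not depend on $\alpha$, because the bound in Lemma 5(1) is linear in $\kappa$.

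Suppose that $\hat h$ has rank $j_1>j$. Then its candidate is eligible. By $(**)$ it is $\kappa$-covered by a child window of some round $j_2\ge j_1$, with $\kappa=CC_1^{j_2-j_1+1}$. This candidate differs from $(a,t,p)$ in its point, and by $\pm w(y-y')$ in its first entry (case 1) or its target (case 2). By (5), (9) and the bounds on $y-y'$, the same child window $C\kappa$-covers $(a,t,p)$. Since $C\kappa\le C_1^{j_2-j+1}$, the candidate $(a,t,p)$ was marked in round $j_2$. This contradicts its being a founder.

So $\hat h$ has rank at most $j$. We also have $M(p)\subseteq CM(\hat h)$ and $Y(p)\subseteq CY(\hat h)$. Each of the two volumes of $\hat h$ is therefore at most $C\gamma$ times the corresponding volume of $p$. Lemma 4(2) gives $d_{\hat h}\le C\gamma d_p$ and $s_{\hat h}\le C\gamma s_p$.

Consequently $s_{p'}\le O(\gamma)s_p$ in case 1, and $d_{p'}\le O(\gamma)d_p$ in case 2. Founders of the same type have corresponding volumes within a factor $O(\gamma^2)$. Another application of Lemma 4(2) gives the reverse inequalities with factor $O(\gamma^{k+2})$. □

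**Lemma 11** *For $i=0,1$, the sum of $\Phi_i$ over the children of a node is at most $O(\gamma^{4k(k+2)})$ times the node's own $\Phi_i$.*

*Proof.* By Lemmas 10 and 4(3), applied to each type, an integer lies in initial boxes of $O(\gamma^{2k(k+2)})$ children. By (I2), any two vectors $y$ used in initial boxes differ by an integer vector of $O(1)Y^\circ$. So all initial boxes lie in one translate of $T+\langle O(1)Y^\circ\rangle$. By Lemma 7 this set has $O(\Phi_0)$ elements.

Fix a child, and put $Y=Y(p_0)$. For each of its founders choose an integer point $y$ within $kQ$ of $\alpha\pi(p)$. Let $\mathcal A'$ be the set of the numbers $a+w(y)$. By Lemma 5(2), $kQ\subseteq\frac\alpha4Y(p)$. So the union of the child's initial boxes contains $\mathcal A'+\langle\alpha Y/C\rangle$.

The chosen points $y$ differ by vectors of $CY$. Hence $\mathcal A+\langle O(1)Y\rangle$ lies in a translate of $\mathcal A'+\langle O(1)Y\rangle$. By Lemma 7, the child's $\Phi_0$ is at most a constant times the size of the union of its initial boxes. Summing over the children proves the claim for $\Phi_0$.

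For $\Phi_1$, fix a window of the node. By (I2), its final boxes lie in one translate of $\Theta+\langle O(1)M^\circ\rangle$. Consider the founders of one type whose final boxes contain a given integer. Their points $p$ are $O(\gamma^{k+2})$-close by Lemma 10, and so are their points $\pi(p)$ by (5). By Lemma 4(3), they belong to $O(\gamma^{4k(k+2)})$ pairs $(p_0,p_1)$. Now repeat the preceding argument with $\mathcal B$, $M(p_1)$ and $p/4$ in place of $\mathcal A$, $Y$ and $\pi(p)$. □

*Proof of Theorem 1.* Correctness was shown in Section 5.5. In the following count we omit factors $N^{O(\theta)}$. By (7) and Lemmas 8 and 11, summing over all nodes gives
$$\sum\Phi_0\le X^3,\qquad\sum\Phi_1\le X^4.$$
The sets $\langle Y^\circ\rangle$ and $\langle M^\circ\rangle$ of a child contain $X$ distinct weights of its parent's core. So there are at most $X^2$ nodes and $X^3$ windows.

*Preparation.* Lemma 2, sorting and testing items cost $X^3$ per node. Reference sets and their sums cost $X^2$ per window. Each total is $X^5$.

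*Steps 1 and 2.* The nets cost $X\sum(\Phi_0+\Phi_1)\le X^5$. By (I1) and Lemma 7, the nets $T_0$ have $X^2$ elements in total, and the other nets have $X^3$. So there are $X^3$ unshifted points. Each costs $X^2$ for its oracle calls.

*Step 3.* There are at most $X^2\cdot X^3$ pairs $(a,t)$, each with $\tilde O(1)$ candidates.

*Step 4.* Comparing all $X^3$ points $\pi(p)$ with all $X^2$ representatives $p_0$ costs $X^5$. A point that is 2-close to a representative $p_1$ has its weight in $w(p_1)+\langle M(p_1)\rangle$. We scan these weights when $p_1$ is chosen, and charge the scan to one of its child windows.

For marking, list the net elements in $[\mathcal A+\langle\kappa Y(p_0)\rangle]$ once per child, and those in $[\mathcal B+\langle\kappa M(p_1)\rangle]$ once per child window, for each of the $O(1)$ values of $\kappa$. Their numbers are at most a constant times $1/X$ of the corresponding sizes. Testing all pairs costs at most $X^2\cdot X^3$.

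*Step 5.* Deciding items costs $X^2\sum\Phi_0\le X^5$. Adding parked items costs $X\sum\Phi_1\le X^5$.

The total is $X^5N^{O(\theta)}$, which is $O(S^{5/4}N^\eta)$ for small enough $\theta$. A solution is recovered by following one pointer for each weight class processed along one branch. □

### 5.7 Relabeling

**Corollary 1** *Fix $\eta>0$. Let a decision tree with $n\le|D|$ leaves and majority labels be given, together with its leaf counts on $D$ for one Boolean sensitive attribute. In deterministic time $O(|D|^{5/4+\eta})$ one can compute the optimal value of RELAB as a step function of $\epsilon$. Afterwards an optimal relabeling for any $\epsilon\in[0,1]$ can be reported in time $n\,\mathrm{polylog}\,|D|$.*

*Proof.* Relabel a leaf with $\Delta acc_l=0$ exactly if it lowers the discrimination. For every other leaf put
$$w_l=-|D|\,\Delta acc_l,\qquad c_l=|D_0||D_1|\,\Delta disc_l.$$
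The weight $w_l$ is the difference between the majority and minority counts of the leaf, so $S\le|D|$. The cost $c_l$ is an integer of absolute value at most $|D|^2$. Apply Theorem 1 with $\eta/2$.

The prefix minima of $f$ give the least discrimination for every allowed number of additional errors. For a given $\epsilon$, binary search finds the least sufficient number, and Theorem 1 reports the corresponding leaves. □

## 6 Conclusions

We have shown that all optimal leaf relabelings of a given tree can be computed together in time $O(|D|^{5/4+\eta})$, by a new algorithm for all capacities of 0-1 KNAPSACK. Like the RELAB problem of [13], the result concerns a one-sided bound measured on the given data. It gives no guarantee for unseen data. The constants are very large, and we make no claim of practical speed.

We do not know whether the exponent $5/4$ is optimal. It arises from balancing $\sqrt S$ weights on tables of length $S^{3/4}$ against $S^{1/4}$ weights on tables of length $S$. Whether almost linear time is possible is left open.
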